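# An Exponentially Small Perturbation Removes the Speed-up of Spectral Gradient Descent: A Tight Lower Bound in Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral gradient descent (SpecGD), the momentum-free idealization of Muon, is often analyzed on invariant manifolds where it splits into scalar sign updates. For phase retrieval with an uninformative covariance spike of strength $\lambda\asymp d$, Braun, Bao, Huang and Imaizumi (2026) proved in this way that SpecGD brings the signal to constant size in $O(\sqrt d)$ steps, against $O(d\log d)$ for gradient descent (GD). We show that this rate fails exponentially close to their manifold. In the same model, there is an open set of initializations within distance $2e^{-d^{1/4}}$ of theirs from which SpecGD needs $\Theta(d)$ steps, while GD keeps its rate. Retuning does not help: for learning rates between the scales $1/d$ and $1/\sqrt d$, one random error of size $e^{-c\sqrt d}$ in the signal–spike block also leads to $\Theta(d)$ steps. The spike row of the weights locks onto the signal row, and orthogonality of the update then prevents the signal from growing quickly.

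## 1 Introduction

Muon (Jordan et al., 2024) replaces a matrix gradient by its polar factor. A common explanation of its success is that every singular direction then moves at the same speed, so a direction of high curvature cannot hold back the others.

Braun et al. (2026) made this precise for a quadratic network whose inputs have a variance spike orthogonal to the signal. From an exactly isotropic initialization, the iterates stay on a three-dimensional manifold, where the norm of the signal row grows by the learning rate $\eta$ at each step. Taking $\eta\asymp(d+\lambda)^{-1/2}$ gives a nearly quadratic improvement over their bound for GD when $\lambda\asymp d$. They present the exact initialization as a technical convenience.

We ask how far their guarantee extends away from the manifold. The rows of a square polar factor are orthogonal. If the update of the spike row is parallel to the signal row, then the signal row can only move sideways. The manifold excludes this configuration by symmetry. We prove that trajectories starting exponentially close to the manifold reach it and remain in it.

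### 1.1 Contributions

- **The rate depends on the exact initialization.** With the model, width and algorithm of Braun et al., and a non-resonant choice of their learning rate, an exponentially small change of initialization raises the hitting time from $O(\sqrt d)$ to $\Theta(d)$ (Theorem 4.1). The bound for GD is unaffected (Proposition 4.4).
- **Tuning the learning rate does not restore it.** At a constant fraction of the steps, one tiny random perturbation makes the hitting time $\Theta(d)$, uniformly in $\eta$ (Theorem 4.2). Reaching a fixed risk robustly therefore takes $\Omega(d)$ steps (Corollary 4.3).
- **A nonlinear analysis off the manifold.** We follow the discontinuous dynamics from the instability to the hitting time, using an exact two-step energy inequality.

### 1.2 Other Related Work

**Decoupled analyses.** Ma et al. (2026) obtain condition-number-free rates for simplified Muon through scalar decoupling. Shen et al. (2026) prove an $O(1/\eta)$ hitting time on a signal–spike–bulk manifold in matrix sensing. Zhang et al. (2026) show that on a diagonal $2\times2$ subspace, Muon crosses a stiff valley at speed of order $\eta$, while normalized GD moves at the inverse curvature. In our example SpecGD passes from the first behavior to the second.

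**Limits of polar updates.** Gonon et al. (2026) and Shen et al. (2026) study the error floor of fixed steps near the optimum. Parshakova et al. (2026) and Tao et al. (2026) construct hard nonsmooth or stochastic objectives. Closest to our mechanism, Kumar (2026) linearizes around two-cycles of least squares with as many high-variance directions as columns, and finds rates governed by eigenvalue ratios. Our lower bound concerns a full nonlinear trajectory at constant distance from the optimum, with one high-variance direction and $d$ columns.

**Oscillatory dynamics.** Arora et al. (2022) showed that normalized GD oscillates along the top Hessian eigenvector, which is the intuition for our locked state. Energies built from products of consecutive iterates go back to Goles and Olivos (1980) and Marcus and Westervelt (1989).

### 1.3 Notations

A prime denotes the next iterate. Positive constants $c,K$, and those in $O(\cdot)$ and $\asymp$ in the proofs, depend only on the number $\delta_0$ below. Constants $c_*,K_*$, and those in $O_*(\cdot)$, may also depend on $\delta$ and $\ell$. All may change from line to line.

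## 2 Statistical Framework

**Data and model.** We use the setting of Braun et al. The input is $\mathbf x\sim\mathcal N(0,Q)$ with $Q=I_d+\lambda vv^\top$, and the label is $(\mathbf x^\top w_\star)^2$ plus independent centered noise. The unit vectors $v$ and $w_\star$ are orthogonal. We take $\lambda=\ell d$ with $\ell>0$ fixed, and put $\Lambda=1+\lambda$. The network outputs $\mathbf x^\top WW^\top\mathbf x$, with $W\in\mathbb R^{d\times d}$.

**Loss.** Let $F=WW^\top-w_\star w_\star^\top$. The excess population square loss and its gradient are (Braun et al., Appendix A)
$$\mathcal L(W)=2\operatorname{Tr}((QF)^2)+\operatorname{Tr}(QF)^2,\qquad \nabla\mathcal L(W)=\big(8QFQ+4\operatorname{Tr}(QF)\,Q\big)W.\tag{1}$$

**Initialization.** Their initialization is $\theta$ times an orthogonal matrix, with $\theta^2=1/(d\log d)$. By right equivariance we may take it to be $\theta I_d$.

**Optimization.** SpecGD iterates $W_{k+1}=W_k-\eta\operatorname{polar}(\nabla\mathcal L(W_k))$. We study
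$$T(\delta)=\min\{k:a_k\ge\delta\},\qquad a_k=\|W_k^\top w_\star\|^2,$$
which marks the end of their Stage II. Before this time, $\mathcal L\ge2(1-\delta)^2$.

**Assumption 1.** Fix $\delta_0\in(0,1)$. We assume $\delta\in[\delta_0,1)$ and $\chi:=4(1-\delta)/\ell\le\chi_0$, for a small constant $\chi_0=\chi_0(\delta_0)$.

Every level $\delta$ is covered when $\ell$ is a large constant. Every $\ell$ is covered when $\delta$ is close enough to one.

We call $\eta$ *regular* if the trajectory from $\theta I_d$ never meets a singular gradient. All but countably many $\eta$ are regular (Lemma A.1).

## 3 Reduced Dynamics off the Manifold

### 3.1 Block Dynamics

Let $\mathcal B$ consist of the matrices $X\oplus\gamma P_\perp$, where $X$ acts on the plane $\mathcal P=\operatorname{span}\{w_\star,v\}$ and $P_\perp$ projects onto its complement. The signal and spike rows are $y=W^\top w_\star$ and $z=\sqrt\Lambda\,W^\top v$, both in $\mathcal P$. Define
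$$a=\|y\|^2,\quad B=\|z\|^2,\quad \Gamma=(d-2)\gamma^2,\quad P=\langle y,z\rangle,$$
$$\rho=a+B+\Gamma-1,\quad h=\rho+2B,\quad n=2-2a-\rho,\quad s=\eta\sqrt\Lambda .$$
In the positively oriented frame where $y=(\alpha,0)$ with $\alpha=\sqrt a$, write $z=s(u,t)$. The manifold of Braun et al. corresponds to $u=0$.

**Lemma 3.1.** *At a point of $\mathcal B$ with nonsingular gradient, the SpecGD step stays in $\mathcal B$ and is*
$$z'=z-sp,\qquad y'=y-\eta V,\qquad \gamma'=\gamma-\eta\operatorname{sgn}\big((\rho+2\gamma^2)\gamma\big).$$
*Here $p=(C,S)$ and $V=\sigma(-S,C)$ are unit vectors, with*
$$\sigma=\operatorname{sgn}\big(t(nh+4as^2u^2)\big),\qquad (C,S)=\mu^{-1}(\Theta u,\ ht+\sigma\xi),\tag{2}$$
*where $\Theta=h+2a+2\sigma\alpha\eta t$, $\xi=\alpha(n-2s^2u^2)/(\Lambda\eta)$, and $\mu>0$ normalizes. Consequently,*
$$a'=a+2\alpha\eta\sigma S+\eta^2,\tag{3}$$
*and $(u',t')$ is $(u-C,t-S)$ rotated by $-\varphi$, where $\varphi=\arg y'$ satisfies $\sin\varphi=-\sigma\eta C/\alpha'$.*

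### 3.2 Two Stages after a Perturbation

On the manifold, $C=0$, and $\alpha$ grows by $\eta$ per step while $n>0$. A perturbation creates two new stages.

**Capture.** The coordinate $|u|$ grows from an exponentially small value to a constant.

**Locking.** The coordinate $u$ alternates in sign and stays away from zero. Then $p$ is nearly parallel to $y$, and $S$ is small in (3).

## 4 Main Results

### 4.1 Dynamics of SpecGD

**Theorem 4.1 (Perturbed initialization).** *Suppose Assumption 1 holds. Let $\eta=\kappa/\sqrt{d+\lambda}$, where $\kappa>0$ is small enough in terms of $(\delta,\ell)$ and*
$$|\kappa^2(j^2+27\ell)-(1+\ell)|\ge\kappa^2\quad\text{for all }j\in\mathbb Z.\tag{4}$$
*For all large $d$, there is a nonempty open set $\mathcal U\subset\mathbb R^{d\times d}$ such that every $W_0\in\mathcal U$ satisfies*
$$\|W_0-\theta I_d\|_F\le2e^{-d^{1/4}}\qquad\text{and}\qquad c_*d\le T(\delta)\le K_*d .$$

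Condition (4) is mild. From $[\kappa,2\kappa]$ it removes $O_*(1/\kappa)$ intervals of length $O_*(\kappa^3)$, a fraction $O_*(\kappa)$. The next theorem does not need it, and shows that the size of the perturbation need not be tuned.

**Theorem 4.2 (One perturbed step).** *Under Assumption 1, there is $\kappa_0=\kappa_0(\delta,\ell)>0$ such that the following holds for every regular $\eta\in[1/(\kappa_0d),\,\kappa_0/\sqrt d]$ and $W_0=\theta I_d$.*

1. *Without perturbation, $T(\delta)=\lceil(\sqrt\delta-\theta)/\eta\rceil$.*
2. *At least $c_*/\eta$ times $k_0$ have the following property. Replace $W_{k_0}$ by $\hat W=W_{k_0}+E$, where $E$ is supported on the $\mathcal P$ block, and continue exact SpecGD. For almost every such $E$ with*
$$\|E\|_F\le\kappa_0\eta,\qquad |w_\star^\top\hat W\hat W^\top v|\ge e^{-c_*\sqrt d},$$
*one has $c_*d\le T(\delta)\le K_*d$.*

The quantity $w_\star^\top\hat W\hat W^\top v$ is affine in $v^\top Ew_\star$, with slope of order one. So if $E$ is uniform in a ball of any radius between $e^{-c_*\sqrt d/2}$ and $\kappa_0\eta$, the conclusion holds with probability $1-O(e^{-c_*\sqrt d/2})$.

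Let $T_\varepsilon$ be the first $k$ with $\max\{\mathcal L(W_k),\mathcal L(W_{k+1})\}\le\varepsilon$.

**Corollary 4.3 (All learning rates).** *For every $\ell>0$ there are $\varepsilon,c_*>0$ such that, for large $d$, the following holds. Unperturbed SpecGD attains $T_\varepsilon=O_*(\sqrt d)$ for a suitable $\eta$. For every regular $\eta>0$, some perturbation of one iterate, of norm at most $e^{-c_*\sqrt d}$, gives $T_\varepsilon\ge c_*d$.*

### 4.2 Comparison with GD

**Proposition 4.4.** *If $\delta\le1/4$, the set $\mathcal U$ in Theorem 4.1 can be chosen so that GD with learning rate $1/(16\Lambda)$ reaches $a_k\ge\delta$ in $O_*(d\log d)$ steps from every point of $\mathcal U$.*

On $\mathcal U$, the advantage of SpecGD over GD is therefore at most logarithmic.

## 5 Proof Outline

**Capture.** The bulk mass $\Gamma$ moves in jumps of size $\Delta\asymp\eta\sqrt d$, which keep $h$ of order $\Delta$. By (2), a small $u$ is multiplied at each step by about $-2a/(|ht|+\xi)$, which is large. Appendix C shows that growth continues in the nonlinear regime.

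**The lock persists.** Once the rows lock, $y$ may rotate at speed $\eta$. This moves the endpoints of the oscillation of $u$, and could push one of them back to zero. Appendix D controls the smaller endpoint by an energy. When that endpoint is small, the energy can deteriorate only while $a$ lies in certain short intervals, which are too short to release the lock.

**Slow passage.** Each time $a$ gains $\Delta$, the bulk must drop one level. Shortly before the drop, $h$ alternates between a value near $\Delta$ and a value near zero. This contracts $t$, so on average $|S|$ has order $1/(\Lambda\eta)$. By (3), $a$ then gains order $1/\Lambda$ per step, independently of $\eta$. There are order $1/\Delta$ drops, each taking order $\Delta\Lambda$ steps.

## 6 Discussion and Future Work

The $O(\sqrt d)$ bound of Braun et al. cannot be extended to initializations that are accurate only to polynomial precision. Their alignment conclusion does survive along our trajectories, since the bulk and the spike have vanishing Frobenius norm. The delay affects the size of the signal, and hence the risk.

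We do not estimate the volume of $\mathcal U$, and the perturbations in Theorem 4.2 preserve the isotropic bulk. Whether a typical Gaussian initialization is slow remains open. So does the effect of momentum, minibatch noise and learning-rate schedules, any of which might break the lock.

---

# Appendix

Appendix A derives the reduced system, and Appendix B treats the unperturbed trajectory. Appendices C and D analyze capture and locking. Appendix E proves the main results.

We choose $\delta_0$, then $\chi_0$, then $(\delta,\ell)$, and finally $\kappa_0$. The symbol $o(1)$ tends to zero as $\kappa_0\to0$ with $(\delta,\ell)$ fixed, uniformly over the learning rates of Theorem 4.2. That range is nonempty only if $d\ge\kappa_0^{-4}$. Put
$$\Delta=2\eta\sqrt{(1-\delta)d},\qquad \zeta=\frac{1-\delta}{\Lambda\eta}.$$
Then
$$s,\zeta=o(1),\quad \Delta^2=(1+o(1))\chi s^2,\quad \eta=\frac{s^2\zeta}{1-\delta}=o(\Delta\zeta),\quad \frac1d=o(s^2).\tag{5}$$

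Let $\iota=\min\{\delta_0,1-\delta\}/1000$ and $I=[\delta-3\iota,\delta]$. A *level* is a value $(d-2)\gamma^2$ with $\gamma\in\theta+\eta\mathbb N$. A *gate* is one minus a level. Consecutive gates within $o(1)$ of $I$ differ by between $0.99\Delta$ and $1.01\Delta$.

## A Derivation of the Reduced System

**Proof of Lemma 3.1.** By (1), $\nabla\mathcal L/4$ is block diagonal. Its bulk block is $(\rho+2\gamma^2)\gamma P_\perp$, its spike row is $\sqrt\Lambda g$, and its signal row is $f$, where
$$g=hz+2Py,\qquad f=-ny+2Pz.$$
The polar factor of a nonsingular matrix maximizes the inner product with it over orthogonal matrices. For any unit $p=(C,S)$ and $V=\sigma(-S,C)$ with $\sigma=\pm1$,
$$\sqrt\Lambda\langle g,p\rangle+\langle f,V\rangle=\Lambda\eta\,[\Theta uC+(ht+\sigma\xi)S].\tag{6}$$
Maximizing over $p$ gives the direction in (2), with value $\Lambda\eta\mu$. The part of $\mu^2$ that depends on $\sigma$ is $2\sigma\alpha t(nh+4as^2u^2)/(\Lambda\eta)$, which determines $\sigma$. The remaining claims follow from $y'=(\alpha+\sigma\eta S,-\sigma\eta C)$. ∎

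Suppose $a$ is within $o(1)$ of $I$, $|\rho|+B=o(1)$ and $|u|\le1$. Then $\eta|t|=o(1)$, and Lemma 3.1 gives
$$\Theta\asymp1,\qquad \xi\asymp\zeta,\qquad \sigma=\operatorname{sgn}(ht)\ \text{ unless }|h|=O_*(s^2),\tag{7}$$
$$u'=u-C+O\big(\eta|C|(|t|+|S|+\eta)\big),\qquad t'=t-S+O(\eta|C|).\tag{8}$$
Such a step changes $a$ and $B$ by $o(\Delta)$.

**Lemma A.1.** *For large $d$, all but countably many $\eta$ are regular. For fixed $\eta,\gamma_0$ and almost every initial block $X$, the trajectory has nonsingular gradients and $a_k\ne\delta$ as long as $\gamma_k\ne0$.*

*Proof.* Starting from $\theta I_d$, the diagonal entries lie in $\theta+\eta\mathbb Z$. A singular gradient requires one of these entries, or one of $h,n,\rho+2\gamma^2$, to vanish. This gives countably many polynomial equations in $\eta$, none of which holds at $\eta=0$.

For the second claim, fix $\sigma$ and $\gamma$. In fixed coordinates, $p=q/\|q\|$ for a cubic polynomial $q(X)$ with nonzero cubic part. The polar block depends on $X$ only through $p$, so its derivative has rank at most one. The Jacobian determinant of the step thus has the form $1-R(X)/\|q(X)\|^3$, with $R$ a polynomial. It tends to one along generic rays, so it vanishes only on a proper algebraic set. Hence preimages of null sets are null. The excluded states form a null set for each of the countably many values of $\gamma$. ∎

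We assume from now on that gradients are nonsingular. Put $Y_k=\langle y_k,V_k\rangle$ and $Z_k=\langle z_k,V_k\rangle$, and define
$$\mathcal E_k=2P_kP_{k+1}+B_kB_{k+1}+\frac{\Gamma_k\Gamma_{k+1}}{d-2}+\frac{\rho_k(\rho_{k+1}-a_{k+1}+a_k)}2+\eta n_kY_k,$$
$$D_k=\sqrt\Lambda\langle g_{k+1},p_{k+1}+p_k\rangle+\langle f_{k+1},V_{k+1}-V_k\rangle .$$

**Lemma A.2 (Two-step energy).** *While $\gamma$ stays positive,*
$$\mathcal E_{k+1}-\mathcal E_k\le-\eta D_k-4\eta P_{k+1}Z_k+\eta(n_{k+1}-n_k)Y_k-\eta^2n_{k+1}+\tfrac12(\rho_k+\rho_{k+1})(a_{k+1}-a_k).$$
*Moreover, $D_k\ge0$ and*
$$D_k\ge\tfrac12\Lambda\eta\mu_{k+1}\|p_k+p_{k+1}\|^2-2|\langle f_{k+1},V_k\rangle|.$$

*Proof.* Since $p_j,V_j$ are orthonormal,
$$B_{k+2}-B_k=-2s\langle z_{k+1},p_k+p_{k+1}\rangle,$$
$$P_{k+2}-P_k=-s\langle y_{k+1},p_k+p_{k+1}\rangle-\eta(Z_k+Z_{k+1}).$$
Therefore
$$\begin{aligned}\mathcal E_{k+1}-\mathcal E_k={}&-s\langle g_{k+1},p_k+p_{k+1}\rangle-2\eta P_{k+1}(Z_k+Z_{k+1})+\eta(n_{k+1}Y_{k+1}-n_kY_k)\\&+\tfrac12(\rho_{k+1}+2\gamma_{k+1}^2)(\Gamma_{k+2}-\Gamma_k)+\tfrac12(\rho_k+\rho_{k+1})(a_{k+1}-a_k).\end{aligned}$$
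The term containing $\Gamma$ is nonpositive by the bulk update. The first claim follows on substituting
$$\langle f_{k+1},V_{k+1}\rangle=-n_{k+1}Y_{k+1}+2P_{k+1}Z_{k+1},\qquad \langle f_{k+1},V_k\rangle=-n_{k+1}(Y_k-\eta)+2P_{k+1}Z_k\tag{9}$$
into the definition of $D_k$.

At time $k+1$, the pair $(p_{k+1},V_{k+1})$ maximizes (6). Comparing it with $(-p_k,V_k)$ gives $D_k\ge0$. For the last bound, choose $\tilde V=\pm V_k$ so that $(-p_k,\tilde V)$ has orientation $\sigma_{k+1}$. Then (6) gives
$$D_k=\Lambda\eta\mu_{k+1}(1+\langle p_k,p_{k+1}\rangle)+\langle f_{k+1},\tilde V-V_k\rangle.\qquad∎$$

## B The Unperturbed Trajectory

**Lemma B.1.** *Fix any $\delta\in[\delta_0,1)$ and $\ell>0$. Start from $\theta I_d$ with the signal entry replaced by $\alpha_0\in[\theta,2\theta]$. Up to time $T(\delta)$:*

1. *$\alpha_k=\alpha_0+k\eta$;*
2. *$|\rho_k|+B_k=O_*(s)$ for $k\ge k_\star$, where $k_\star=O_*(s^{-2})$;*
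3. *$|t_k|=O_*(1)$ whenever $a_k\in I$.*

*Proof.* Here $u=0$. The spike *grows*, $|t'|=|t|+1$, if $h<0$. Otherwise it *shrinks*, $|t'|=||t|-1|$. The bulk grows exactly when $\rho+2\gamma^2<0$. Hence $B\le1/3+o(1)$ and $\Gamma\le1+o(1)$, and each step changes $\rho,h,B$ by $O_*(s)$.

If $\rho>0$, both components shrink. Since then $B+\Gamma>1-\delta$, their sum falls by at least $c_*s$, and $\rho$ decreases. Thus $\rho\le O_*(s)$ throughout, so $n>0$, which proves (1). If $h<-2\gamma^2$, all components grow. So after $O_*(1/s)$ steps, $h\ge-O_*(s)$ permanently, and then $|\rho|\le2B+O_*(s)$.

Put $j=\gamma/\eta$. When $|t|\ge1$, we have $B>\gamma^2$, so there are three types of step: both components grow, both shrink, or the step is *mixed*, with the spike shrinking and the bulk growing. The first two types preserve $|t|-j$. A mixed step lowers it by two.

While $B\ge K_*s$, the first two types cannot be adjacent, because they require $\rho<-2B$ and $\rho>-2\gamma^2$ respectively. Since $|t|,j=O_*(1/s)$, there are $O_*(1/s)$ mixed steps, separated by runs of length $O_*(1/s)$. Hence $B+|\rho|=O_*(s)$ at some time $k_\star=O_*(s^{-2})$. By (5), $a_{k_\star}=o(1)$.

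For $k\ge k_\star$, let $k'$ be the last time in $[k_\star,k]$ with $|t|\le2$, or $k_\star$ if there is none. Then
$$\Gamma_k\le1-a_k+O_*(s)\le\Gamma_{k'}+O_*(s).$$
Thus $j_k\le j_{k'}+O_*(1)$, and so $|t_k|\le|t_{k'}|+O_*(1)$. This proves (2). These bounds also show that the bulk shrinks only when $\Gamma\ge c_*$, so $\gamma$ stays positive.

For (3), it suffices to show that $|t|\le2$ at some time between $k_\star$ and the entry of $a$ into $I$. Suppose not, and let the bulk grow at step $k$ and shrink at step $k+1$.

- If step $k$ is mixed, then $B_{k+2}\le B_k-4s^2$, so $\rho_{k+2}<\rho_k$.
- Otherwise $B_{k+2}=B_k$ and $\rho_k<-8s^2$, so $\rho_{k+2}<-7s^2$.

In both cases the bulk grows again at step $k+2$. It therefore never falls below a level from which it has grown. This contradicts $\Gamma=1-a+O_*(s)$, since $a$ increases by a constant. ∎

## C Capture

Call a state of $\mathcal B$ *central* if:

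- $a$ is within $o(1)$ of $[\delta-2\iota,\delta-\iota]$, and $|t|=O_*(1)$;
- the next gate $A$ above $a$ satisfies $x:=A-a\in[0.44\Delta,0.56\Delta]$;
- $\Gamma$ is the level $1-A$ or the next level above it.

The trajectory of Lemma B.1 is central whenever $a\in[\delta-2\iota,\delta-\iota]$ and $x\in[0.45\Delta,0.55\Delta]$. Indeed, $B=o(\Delta)$ and $|\rho|=O_*(s)$, so the bulk reaches the two stated levels within $O_*(1)$ steps after $x$ falls below $0.6\Delta$. There are at least $c_*/\eta$ such times.

Put $\bar u=c_1\sqrt\chi$, where $c_1=c_1(\delta_0)$ is chosen in the next proof.

**Proposition C.1.** *Start at a central state with $e^{-c_*\sqrt d}\le|u|<\bar u$. Within $O_*(d)$ steps there is a time $k_1$ such that $|u_{k_1}|\in[\bar u,0.6]$ and $|u_{k_1+1}|\ge\bar u$. Up to that time, $x\in[0.4\Delta,0.6\Delta]$, $B\le\Delta/20$, and the bulk alternates between the two levels.*

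*Proof.* We work while the bounds on $x$ and $B$ hold, and recover them with a margin. They imply that the bulk alternates, and that $h$ alternates in sign with $\Delta/4\le|h|\le\Delta$. By (7),
$$(|C|,|S|)=\frac{(|u|,m)}{\sqrt{u^2+m^2}},\qquad m:=\frac{|ht|+\xi}{\Theta}\asymp\Delta|t|+\zeta=o(1),$$
with $\operatorname{sgn}C=\operatorname{sgn}u$ and $\operatorname{sgn}S=\sigma=\operatorname{sgn}(ht)$. We divide time into moves, each starting at a time $k$ with $|u_k|<\bar u$.

**Single moves.** If $|C_k|\le1/2$, take one step. Since $|u_k|\le2m_k|C_k|$, (8) gives $|u_{k+1}|=(1+o(1))|C_k|>|u_k|$.

**Double moves.** If $|C_k|>1/2$, take two steps. Here $m_k\le2\bar u|S_k|$. Also $|u_{k+1}|\ge1/3$, with sign opposite to that of $u_k$. Hence
$$|S_{k+1}|\le3m_{k+1}\le K(m_k+\Delta|S_k|)\le|S_k|/2,$$
so $|C_{k+1}|-|C_k|\ge\frac38S_k^2$. The errors in $u$ from (8) are $o(S_k^2)$, because $|S_k|\ge c(\Delta|t_k|+\zeta)$ and $\eta=o(\Delta\zeta)$. Therefore
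$$|u_k|+S_k^2/3\le|u_{k+2}|\le0.6.$$

**Duration and change in $x$.** Every move increases $|u|$. From one single move to the next, $|C|$ therefore at least doubles. So there are at most $2c_*\sqrt d$ single moves, and their values of $|C|$ sum to at most one.

Over all double moves but the last, $\sum S_k^2\le3\bar u$. Since $|S_k|\ge c\zeta$, there are $O(\zeta^{-2})=O_*(d)$ double moves. By (3), $a$ is increasing, and it gains at most
$$6c_*\eta\sqrt d+K\eta/\zeta\le\Delta/50+o(\Delta)$$
if $c_*$ is small. This recovers the bound on $x$.

**Change in $B$.** Let $t_*=\sqrt\Delta/(10s)$, which tends to infinity. Consider a stretch of moves each starting with $|t|>t_*$. The first starts with $|t|\le t_*+3$.

Successive single moves occur at times of opposite parity. They change $|t|$ by $\pm1+O(|C|)$ with alternating signs, so their total effect is $O(1)$. A double move changes $|t|$ by at most $2|S_k|$, and $|S_k|\ge c\Delta t_*/\bar u$. The total effect of double moves is therefore at most
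$$2+K\bar u^2/(\Delta t_*)\le2+Kc_1^2t_*.$$
For small $c_1$ we obtain $|t|\le2t_*$, so $B\le\Delta/25+o(\Delta)$.

Let $k_1$ be the end of the last move. Then $|u_{k_1}|\in[\bar u,0.6]$, and $|u_{k_1+1}|=1-|u_{k_1}|+o(1)\ge\bar u$. ∎

## D Locking

Put $\underline u=\chi^{2/3}$. For small $\chi_0$, we have $\chi\ll\underline u\ll\bar u\ll1$. Let $k_2$ be the first time $k\ge k_1$ with $|u_k|<\underline u$ or $a_k\ge\delta$. Write $\psi_k=|S_k|+|S_{k+1}|$.

### D.1 Uniform barriers

**Lemma D.1.** *For $k_1\le k\le k_2$:*

1. *$|\rho_k|\le1.02\Delta$ and $B_k\le0.55\Delta$.*
2. *$u_ku_{k+1}<0$, $|u_k|+|u_{k+1}|=1+o(1)$, $|C_k|=1-o(1)$ and $\mu_k\asymp|u_k|$.*
3. *$\psi_k\ge c(\zeta/|u_k|+\Delta|t_k|)$ and $a_{k+2}-a_k\asymp\eta\psi_k$. Also $\sigma_jS_j=|S_j|-o(\psi_k)$ for $j=k,k+1$.*
4. *If a gate $A$ has $x=A-a_k\in[\chi\Delta,0.7\Delta]$, then $B_k\le x/2$, and the bulk alternates between $1-A$ and the next level.*
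5. *If the bulk shrinks at step $k$, then $a_k+\Gamma_k-1\ge-\chi\Delta$.*

*Proof.* We use a simultaneous induction on $k$.

**Item 2.** Item 1 gives $|ht|+\xi=O(\Delta^{3/2}/s+\zeta)=o(1)$. So item 2 follows from (2) and (8) whenever $\underline u/2\le|u_k|\le1-\underline u/2$. This condition holds at $k_1$ and $k_1+1$. It persists through $k_2+1$, because $|u_k|=1-|u_{k-1}|+o(1)=|u_{k-2}|+o(1)$.

**Item 3.** Consecutive values of $h$ differ by at least $0.9\Delta$, so one of them has modulus at least $0.4\Delta$. At that step, $|S|\ge c(\Delta|t|+\zeta)$. With (8), this gives $\psi_k\ge c(\Delta|t_k|+\zeta)$. At either step $j\in\{k,k+1\}$, (2) and (7) give
$$\sigma_jS_j=(|h_jt_j|+\xi_j)/\mu_j-o(\Delta|t_j|),$$
and the error is $o(\psi_k)$. Together with (3), this proves item 3. In particular, $a$ increases up to fluctuations of size $O(\eta)$.

**A contraction estimate.** Put $B^\perp=s^2t^2=B-o(\Delta)$. Suppose $h$ and $B^\perp$ are both at least $\chi\Delta/10$. Then $|t|\to\infty$, $S$ has the sign of $t$, and $|S|\ge c\zeta$. Hence
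$$(B^\perp)'\le B^\perp-s^2|tS|,\qquad |a'-a|=o(s^2|tS|).\tag{10}$$

**Item 1.** The bulk changes $\rho$ by between $0.99\Delta$ and $1.01\Delta$, against the sign of $\rho+2\gamma^2$. The other changes are $o(\Delta)$. This preserves the bound on $\rho$. Since $h=\rho+2B$, (10) applies whenever $B^\perp\ge0.53\Delta$, which preserves the bound on $B$.

**Item 4.** While $x\in[0.6\Delta,0.9\Delta]$, item 1 gives $\rho\le-0.05\Delta$ at levels up to $1-A$, and $\rho\ge0.09\Delta$ at higher levels. So alternation begins within $O(1)$ steps.

During alternation $h\ge3B-x$, so (10) applies whenever $B^\perp\ge0.4x$ and $x\ge\chi\Delta/2$. Thus $B^\perp$ falls below $0.4x$ while $x$ changes by $o(\Delta)$. For the first gate, Proposition C.1 already provides such a state.

The bound $B^\perp\le0.45x$ then persists while $x\ge\chi\Delta/2$. Below $0.4x$, one step is too small to violate it. Above $0.4x$, (10) decreases $B^\perp-0.45x$. The bound implies $B\le x/2$, which maintains the alternation.

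**Item 5.** Take $A=1-\Gamma_k$, so that $\rho_k=B_k-x$. If $x>\chi\Delta$, items 1 and 4 give $\rho_k\le-\chi\Delta/2$, and the bulk grows. ∎

### D.2 The lock persists

Put $H_k=-\mathcal E_k/s^2$. By (5) and Lemma D.1,
$$H_k=2a_k|u_ku_{k+1}|+O(\chi).\tag{11}$$
We have $Y_k=-\sigma_k\alpha_kS_k$, $Z_k=s\sigma_k(t_kC_k-u_kS_k)$ and $|n_{k+1}-n_k|=O(\Delta)$. Since $u_{k+1}C_k<0$, Lemma A.2 gives
$$H_{k+1}-H_k\ge\frac{\eta D_k}{s^2}-4\eta\alpha_{k+1}|u_{k+1}C_k|\,\sigma_kt_k-\frac{K\chi\eta}{\Delta}(|S_k|+\eta).\tag{12}$$

**Lemma D.2.** *Suppose $k_1\le k\le k_2-2$ and $|u_k|\le2\bar u$. Put $G_k=(a_{k+2}-a_k)/\Delta$. Then either $H_{k+2}-H_k\ge cG_k$, or*
$$H_{k+2}-H_k\ge-KG_k\quad\text{and}\quad-\chi\Delta\le a_k-A\le K|u_k|\Delta\ \text{ for the gate }A=1-\Gamma_k.$$

*Proof.* Write $\psi=\psi_k$. Lemma D.1 gives
$$G_k\asymp\eta\psi/\Delta,\qquad \zeta\le K|u_k|\psi,\qquad |t_k|\le K\psi/\Delta,\qquad \mu_{k+1}\asymp1.$$

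**Case 1: $|S_k+S_{k+1}|\ge\psi/2$.** The two frames differ by an angle $O(\eta)$, so $\|p_k+p_{k+1}\|\ge\psi/3$. By (9),
$$\eta|\langle f_{k+1},V_k\rangle|/s^2\le K\zeta\psi+K\eta|t_k|\le K\zeta\psi.$$
Lemma A.2 then gives $\eta D_k/s^2\ge c\psi^2-K\zeta\psi$. Adding (12) at $k$ and $k+1$,
$$H_{k+2}-H_k\ge c\psi^2-K\zeta\psi-K\eta\psi/\Delta\ge\tfrac c2\psi^2\ge cG_k.$$

**Case 2: $|S_k+S_{k+1}|<\psi/2$.** Now $S_k$ and $S_{k+1}$ have opposite signs and moduli above $\psi/4$. By Lemma D.1(3), $\sigma_k=-\sigma_{k+1}$.

By (2), $|h_{k+1}t_{k+1}|\ge c\psi-K\zeta\ge c\psi/2$. Since $|h|\le K\Delta$, it follows that
$$|t_k|\asymp\psi/\Delta,\qquad t_{k+1}=(1+o(1))t_k,\qquad |h_{k+1}|\ge c\Delta.$$
Thus $\sigma_{k+1}=\operatorname{sgn}(h_{k+1}t_k)$. Adding (12) at the two steps and using $D\ge0$,
$$H_{k+2}-H_k\ge4\eta\alpha_k|t_k|\big[(1-2|u_k|)\operatorname{sgn}h_{k+1}-o(1)\big]-K\chi\eta\psi/\Delta.$$
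This is at least $cG_k$ if $h_{k+1}>0$, and at least $-KG_k$ otherwise.

Suppose $h_{k+1}<0$. By (2), $|h_kt_k|\le K|u_k|\psi+K\zeta$, so $|h_k|\le K|u_k|\Delta$. Hence $h$ fell by at least $c\Delta$, and the bulk shrank at step $k$. Lemma D.1(5) gives $a_k-A\ge-\chi\Delta$. Finally, $a_k-A=h_k-3B_k\le K|u_k|\Delta$. ∎

**Proposition D.3.** *One has $|u_k|\ge\underline u$ for all $k_1\le k\le T(\delta)$.*

*Proof.* Suppose $|u_{k_2}|<\underline u$. Let $k'\in[k_1,k_2)$ be the last time of the same parity with $|u_{k'}|\ge\bar u$. It exists by Proposition C.1. At the times $k',k'+2,\dots,k_2$ we have $\underline u/2\le|u_k|\le2\bar u$, so $H_k\asymp|u_k|$ by (11). In particular,
$$H_{k'}\ge c\bar u,\qquad H_{k_2}\le K\underline u,\qquad 0<H_k\le K\bar u.$$

Call a pair $(k,k+1)$ in this sequence *exceptional* if the first alternative of Lemma D.2 fails. There is at least one. All exceptional pairs have the same gate $A$. Otherwise, between two consecutive ones, $a$ would gain at least $\Delta/2$, and $H$ would gain a constant larger than $K\bar u$.

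After the last exceptional pair, $H$ increases. So $|u_k|\le K\underline u$ at that pair. Since $a$ increases along the sequence, every exceptional pair has
$$a_k\in[A-\chi\Delta,\ A+K\underline u\Delta].$$
By Lemma D.2, these pairs lower $H$ by at most $K\underline u$ in total. Hence $c\bar u\le H_{k'}\le K\underline u$, which is false for small $\chi_0$. ∎

### D.3 Duration

**Proposition D.4.** *From any state satisfying the hypotheses of Proposition C.1, SpecGD takes between $c_*d$ and $K_*d$ steps to reach $a\ge\delta$.*

*Proof.* After $k_1$, Lemma D.1(3) gives $a_{k+2}-a_k\ge c\eta\zeta=c(1-\delta)/\Lambda$. This proves the upper bound.

For the lower bound, fix a gate $A\in[\delta-\iota/2,\delta-\iota/4]$. There are at least $c_*/\Delta$ such gates. Take a stretch of $N$ consecutive steps during which $x=A-a\in[\chi\Delta,2\chi\Delta]$ and $a$ gains at least $\chi\Delta/2$.

By Lemma D.1(4), the steps alternate between $|h|\le2\chi\Delta$ and $h\in[0.9\Delta,1.1\Delta]$. By Proposition D.3, $c\underline u\le\mu\le K$. Equations (2) and (8) give $t'=(1-h/\mu)t+O_*(\zeta)$. Since $\chi/\underline u=\chi^{1/3}$,
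$$|t_{k+2}|\le(1+K\chi^{1/3}\Delta)(1-c\Delta)|t_k|+K_*\zeta\le(1-c\Delta/2)|t_k|+K_*\zeta.$$
At the start of the stretch $|t|\le\sqrt\Delta/s$. Summing,
$$\sum|S_k|\le K_*\sum(\Delta|t_k|+\zeta)\le K_*\big(\sqrt\Delta/s+N\zeta\big).$$
By (3),
$$\chi\Delta/2\le K_*\big(\sqrt{\Delta/\Lambda}+N/\Lambda\big).$$
As $\Delta\Lambda\to\infty$, this forces $N\ge c_*\Delta\Lambda$. Summing over the gates gives at least $c_*\Lambda$ steps. ∎

## E Proofs of the Main Results

### E.1 Theorem 4.2 and Corollary 4.3

Part 1 of the theorem is Lemma B.1. For part 2, take any of the $c_*/\eta$ times identified in Appendix C. The perturbation changes $a$ by $O(\eta)$ and $(u,t)$ by $o(1)$, so the state stays central. Moreover,
$$|u|=\frac{|w_\star^\top\hat W\hat W^\top v|}{\alpha\eta}\ge e^{-c_*\sqrt d}.$$
Lemma A.1 and Proposition D.4 apply. Since $k_0\le1/\eta\le\kappa_0d$, the theorem follows.

For the corollary, choose $\delta\ge\delta_0=1/2$ satisfying Assumption 1. On $\mathcal B$, (1) reads
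$$\mathcal L=2(1-a)^2+4P^2+2B^2+\frac{2\Gamma^2}{d-2}+\rho^2.$$
Choose $\varepsilon<\min\{2(1-\delta)^2,\ \kappa_0^4\ell^2/8\}$. Then $T_\varepsilon\ge T(\delta)$, and there are three cases.

- If $\eta<1/(\kappa_0d)$, then $\alpha_k\le\theta+k\eta$ gives $T(\delta)\ge c_*d$.
- If $\eta>\kappa_0/\sqrt d$, then $\|z_{k+1}-z_k\|=s$ gives $\max\{B_k,B_{k+1}\}\ge\kappa_0^2\ell/4$. Hence $T_\varepsilon=\infty$.
- Otherwise Theorem 4.2 applies.

For the unperturbed upper bound, apply Lemma B.1 with a target level close to one and with $\eta\sqrt d$ a small constant. ∎

### E.2 Theorem 4.1

Here $\kappa$ is fixed and $d\to\infty$. We must show that contraction of $u$ early in training cannot outweigh its later growth.

**Step 1: transverse multipliers.** Along a trajectory of Lemma B.1, put $\tau=\sigma t$, so that $\mu=h\tau+\xi$. Linearizing Lemma 3.1 at $u=0$ gives $u'=Ju$, where
$$J=1-\frac{\Theta(\alpha+\eta\tau)}{(\alpha+\eta)\mu}=\frac{\Pi(\alpha)}{(\alpha+\eta)\mu}.\tag{13}$$
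Since $\tau\in\pm\theta/\eta+\mathbb Z$ and $\gamma\in\theta+\eta\mathbb N$, the pair $(\tau,\gamma)$ belongs to a list of $O_*(\kappa^{-2})$ values that does not depend on $\alpha_0$. For each pair, $\Pi$ is a polynomial of degree at most four, and $|J|\ge c_*\kappa|\Pi(\alpha)|$. As $d\to\infty$, the coefficients of $\Pi$ approach those of
$$(\tau-3)\alpha^3+(\tau-1)(3s^2\tau^2+\Gamma-1)\alpha .$$

Since $\theta/\eta\to0$, the number $\tau$ approaches an integer. If that integer is not $3$, the cubic coefficient has modulus at least $1/2$. If it is $3$, then $3s^2\tau^2+\Gamma-1$ approaches $\kappa^2(27\ell+j^2)/(1+\ell)-1$ for an integer $j$, and (4) applies. In both cases some coefficient has modulus at least $\kappa^3$.

The Remez inequality says that a polynomial of degree at most four, bounded by $\epsilon$ on a subset of $[0,1]$ of measure $M$, is bounded by $(4/M)^4\epsilon$ on $[0,1]$. Hence
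$$\big|\{\alpha\in[0,1]:|\Pi(\alpha)|\le\epsilon\}\big|\le K(\epsilon/\kappa^3)^{1/4},\tag{14}$$
and this set has at most four components.

The quantities $h$ and $\rho+2\gamma^2$ are monic quadratics in $\alpha$, so they obey (14) too. By a union bound, some $\alpha_0\in[\theta,\theta+e^{-d^{1/4}}]$ satisfies
$$|\Pi|,\ |h|,\ |\rho+2\gamma^2|\ \ge\ e^{-5d^{1/4}}\tag{15}$$
at every $\alpha_0+k\eta\le1$ and for every pair in the list. We use the trajectory from this $\alpha_0$ as the reference. By (15), its gradients are nonsingular.

**Step 2: net expansion.** Call step $k$ *early* if $\alpha_k\le\kappa^{1/5}$. By (14), the number of steps with $|\Pi(\alpha_k)|\le e^{-b}$ is at most
$$K_*\kappa^{-2}\big(\kappa^{-3/4}e^{-b/4}/\eta+1\big).$$
Integrate this bound over $16\log(1/\kappa)\le b\le5d^{1/4}$, and use the number of early steps for smaller $b$. For large $d$ this gives
$$\sum_{k\text{ early}}\max\{0,-\log|J_k|\}\le K_*\kappa^{1/5}\log(1/\kappa)/\eta .$$

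At all later steps, Lemma B.1 gives $|h|\le K_*\kappa$ and $|\tau|\le K_*\kappa^{-1/2}$. So $\mu\le K_*\kappa^{1/2}$, while $\Theta\ge\kappa^{2/5}$. By (13), $|J_k|\ge3$ if $\kappa$ is small.

Let $k_0$ be one of the central times identified in Appendix C. At least $c/\eta$ non-early steps precede it. Therefore, for small $\kappa$,
$$\prod_{j=k}^{k_0-1}|J_j|\ge1\qquad\text{for every }k\le k_0.\tag{16}$$

**Step 3: the perturbation.** Set
$$u_0=e^{-d^{1/3}}\prod_{j<k_0}|J_j|^{-1},\qquad W_0=\theta I_d+(\alpha_0-\theta)w_\star w_\star^\top+\eta u_0\,vw_\star^\top.$$
By (16), the linearized trajectory satisfies $|u_k|\le e^{-d^{1/3}}$ up to $k_0$, with equality at $k_0$.

Along the reference, $\alpha$, $\xi$ and $|t|$ are at least $d^{-2}$, and $|J_k|\ge e^{-6d^{1/4}}$. Suppose inductively that $|u_j|\le2e^{-d^{1/3}}$ for $j\le k$, and that the signs in Lemma 3.1 have agreed with those of the reference. Then $|C_j|\le d^K|u_j|$ and $S_j=\sigma_j+O(C_j^2)$. The errors in $(\alpha,t)$ accumulate additively, and are at most $d^Ke^{-2d^{1/3}}$. By (15) the signs continue to agree, and
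$$u_{k+1}=\big(J_k+O(d^Ke^{-2d^{1/3}})\big)u_k.$$
The product of the relative corrections tends to one. This closes the induction, and gives $|u_{k_0}|\asymp e^{-d^{1/3}}$.

**Step 4: an open set.** The state at $k_0$ satisfies the hypotheses of Proposition C.1 with a margin. The polar factor is continuous at nonsingular matrices, so the same holds for all nearby initial blocks. By Lemma A.1, one of these blocks has nonsingular gradients and $a_k\ne\delta$ up to its hitting time. Proposition D.4 gives $c_*d\le T(\delta)\le K_*d$ for it. By continuity again, $T(\delta)$ is constant on a neighborhood $\mathcal U$ of this point in $\mathbb R^{d\times d}$. ∎

### E.3 Proposition 4.4

We adapt the barrier argument of Braun et al. On $\mathcal B$, the GD step is
$$z'=z-\frac{hz+2Py}{4},\qquad y'=y+\frac{ny-2Pz}{4\Lambda},\qquad \gamma'=\gamma\Big(1-\frac{\rho+2\gamma^2}{4\Lambda}\Big).$$
Suppose $a\le1/4$, $B\le1/3$ and $\Gamma\le1$. The matrix $hI+2yy^\top$ has eigenvalues in $[3B-1,7/4]$. Hence
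$$B'\le B\Big(1+\frac{1-3B}4\Big)^2\le\frac13,\qquad \Gamma'\le\Gamma\Big(1+\frac{1-\Gamma}{4\Lambda}\Big)^2\le1.$$
The smallest eigenvalue of $nI-2zz^\top$ is $3-3a-3B-\Gamma\ge1/4$, so $\alpha'\ge(1+1/(16\Lambda))\alpha$. From the block initialization chosen in Step 4, GD therefore reaches $a>1/4$ within $O(\Lambda\log(1/\theta))=O_*(d\log d)$ steps. Shrinking $\mathcal U$ extends this to all of $\mathcal U$. ∎
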